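# At How Many Inputs Can a Word-level Attack Objective Be Submodular?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for word-level textual attack depend on how close the attack objective is to being submodular. This objective changes with the original input, even when the victim model and the set of reachable sentences stay the same. We ask which models can have a nearly submodular objective at many inputs. Consider sentences with $n$ positions and $q$ interchangeable words per position. We prove that if the objective is submodular up to an additive error $\epsilon$ at a $\delta$ fraction of the inputs, then the model is everywhere within $O(q\epsilon)$ of an additive model plus a function of $O(q\log(1/\delta))$ positions. Both bounds are independent of $n$ and optimal up to constants. If the hypothesis holds at every input, the worst-case distance from an additive model is $(\frac14+o(1))\,\epsilon\log_2\min\{q,n^2\}$. These results extend the Kalton–Roberts theorem to large alphabets and to hypotheses that hold at only a small fraction of the inputs. We also determine the exact maximum number of inputs at which a model with interacting positions can have a pairwise submodularity index close to zero.

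## I. Introduction

Word-level attack fools a language model by replacing some words of an input with substitutes. Liu, Lu, Chen and Tang [1] formulate the choice of substitutes as set maximization under a partition matroid. They analyze a local search algorithm, and their guarantee deteriorates as the objective departs from submodularity. They also test 300 inputs and find that exactly one has a submodular objective.

This observation suggests a question about the model itself. When substitutes come from classes of interchangeable words, any sentence in the search space could have been the original input. All the resulting objectives describe the same model, but they disagree about which changes are insertions and which are deletions. Diminishing returns at one input may therefore be increasing returns at another.

Two issues arise. First, at how many inputs can the objective of one model be submodular? Second, if it is nearly submodular at, say, one input in a hundred, what must the model look like?

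We settle both. The main result is that such a model is nearly additive outside a small set of positions. The conclusion holds at every sentence, and neither the error nor the number of exceptional positions grows with the sentence length. There is also a large gap between almost all inputs and all inputs. The optimal error has order $q\epsilon$ in the first case and $\epsilon\log q$ in the second, where we find the leading constant.

Section II discusses earlier work. Section III formulates the problem, states the results and proves the upper bounds. Section IV constructs models that match them, and Section V concludes.

## II. Related Work

Lei *et al.* [2] apply submodular optimization to attacks on text classifiers. Moon *et al.* [3] and Liu *et al.* [1] analyze local search for image and text attacks through the submodularity index of Zhou and Spanos [4]. These guarantees concern a fixed input. To our knowledge, the set of inputs at which one model has a submodular objective has not been studied.

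The closest mathematical result is the theorem of Kalton and Roberts [5]: an approximately modular set function is within a dimension-free distance of a linear one. Its constants were improved in [6], [7] and recently [8], and algorithmic aspects are treated in [7], [9]. In our terms, this is the case $q=2$ with the hypothesis imposed at every input. Applying it to each word separately gives an error $O(q\epsilon)$ for larger alphabets, still under a hypothesis at every input.

Logarithmic errors are familiar in continuous settings. Entropy is the classical nearly affine function that is far from affine [10], and Brudnyi and Kalton [11] show that the worst Whitney constant for affine approximation on a $d$-dimensional convex body is about $\frac12\log_2d$. Our lower bound for all inputs builds on the entropy example. Approximation by functions of few coordinates is known for bounded submodular and $k$-submodular functions [12], [13], with the error measured on average. Our error is uniform, and no bound on the model is assumed.

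The proofs borrow several ideas. Lemma 2 is a variant of the shattering inequalities of Karpovsky and Milman [14] and Pajor [15]. Lemma 3 uses Marton's sequential coupling [16]. Lemma 6 is the concentrator argument of [5], and our use of linear programming duality follows [9].

## III. Methods

### A. Problem Formulation

Let $n,q\ge2$, and write $\log$ for $\log_2$. We number the words available at each position by $[q]$. A *sentence* is an element of $[q]^n$, and a *model* is a score $F:[q]^n\to\mathbb R$, such as the probability of a wrong label. The *density* of a set of sentences is its measure under the uniform distribution.

For an input $x$, the substitutes at position $i$ are $B_i=\{(i,s):s\ne x_i\}$, and $V=\bigcup_iB_i$. A set $S\subseteq V$ is *feasible* if $|S\cap B_i|\le1$ for all $i$. The objective $f_x(S)$ is the score of $x$ after the substitutions in $S$.

**Definition 1.** For $\epsilon\ge0$, the input $x$ is *$\epsilon$-submodular* if
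$$f_x(S\cup T)+f_x(S\cap T)\le f_x(S)+f_x(T)+\epsilon$$
whenever $S\cup T$ is feasible. The set of such inputs is $R_\epsilon(F)$.

Nothing is required of infeasible sets. The upper bounds below therefore apply whatever values those sets are given, including the value 0 used in [1].

Let $z^{A\leftarrow x}$ be the sentence that equals $x$ on $A\subseteq[n]$ and $z$ elsewhere. Then $x\in R_\epsilon(F)$ if and only if
$$F(z)+F(z^{A\cup D\leftarrow x})-F(z^{A\leftarrow x})-F(z^{D\leftarrow x})\le\epsilon\tag{1}$$
for every sentence $z$ and all disjoint $A,D\subseteq[n]$. Here $z$ corresponds to $S\cup T$, and $A,D$ are the positions of $T\setminus S$ and $S\setminus T$.

A *crossover* replaces a pair $(x,y)$ by $(x^{A\leftarrow y},y^{A\leftarrow x})$. Let $\Delta(F)$ be the largest absolute change of $F(x)+F(y)$ under a crossover. The four sentences in (1) form a crossover, every crossover arises with $D=[n]\setminus A$, and crossovers are reversible. Hence all inputs are $\epsilon$-submodular exactly when $\Delta(F)\le\epsilon$.

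**Definition 2.** A model is *additive* if it has the form $g(x)=\sum_ig_i(x_i)$. We write
$$\operatorname{dist}(F)=\min_{g\text{ additive}}\|F-g\|_\infty,\qquad K(n,q)=\sup_{\Delta(F)\le1}\operatorname{dist}(F).$$

We also consider the weaker, pairwise notion that appears in the guarantee of [1].

**Definition 3.** The *pairwise index* $\lambda(x)$ is the minimum of
$$f_x(S\cup\{e\})+f_x(S\cup\{e'\})-f_x(S)-f_x(S\cup\{e,e'\})$$
over all $S$ and distinct $e,e'\notin S$ such that $S\cup\{e,e'\}$ is feasible.

The index $\lambda_{f_x}(V,2)$ of [1], [4] is a minimum over more terms, so it is at most $\lambda(x)$.

### B. Structure and Counting Bounds

**Theorem 1.** *Suppose that $R_\epsilon(F)$ has density at least $\delta>0$. Then there are a set $J\subseteq[n]$, a function $h:[q]^J\to\mathbb R$ and an additive model $g$ such that*
$$|J|\le17000\,q\ln(1/\delta),\qquad |F(x)-g(x)-h(x_J)|\le2100\,q\epsilon\quad\text{for all }x.$$

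The constants are not optimized. Section IV-A shows that both orders of growth are necessary. When $\delta$ is close to 1, the set $J$ must be empty.

**Corollary 1.** *If $R_\epsilon(F)$ has density at least $1-1/(40000q)$, then $\operatorname{dist}(F)\le2100\,q\epsilon$.*

The linear dependence on $q$ remains necessary when the fraction of exceptional inputs tends to zero. If there are no exceptional inputs, it becomes logarithmic.

**Theorem 2.** *There is an absolute constant $C$ such that, with $N=\min\{q,n^2\}$,*
$$\left|K(n,q)-\tfrac14\log N\right|\le\log\log N+C.$$

For the pairwise index we obtain an exact count. Define a graph $G_\epsilon$ on $[n]$ as follows. Join $i$ and $j$ if, for some fixed words at the other positions, there are words $a,a'$ at $i$ and $b,b'$ at $j$ with
$$|F(a,b)-F(a,b')-F(a',b)+F(a',b')|>2\epsilon.\tag{2}$$

**Theorem 3.** *If the components of $G_\epsilon$ have sizes $n_1,\dots,n_r$, then at most*
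$$\prod_{c=1}^r\big((q-1)^{n_c}+1\big)$$
*inputs satisfy $\lambda(x)\ge-\epsilon$. This number is attained for every choice of component sizes.*

**Corollary 2.** *If $G_0$ is connected, the objective is submodular at no more than a fraction $(1-1/q)^n+q^{-n}$ of the inputs.*

### C. Proof of Theorem 1

We cover almost all position–word pairs by $O(q)$ Boolean cubes whose vertices are restrictions of $\epsilon$-submodular inputs (Lemmas 2–4). The effect of a move in such a cube hardly depends on its context (Lemma 5), and the following known result makes it nearly additive.

**Lemma 1** ([5]; constant from [7, Theorem 1.1]). *If a set function $\psi$ on a finite ground set satisfies $|\psi(S)+\psi(T)-\psi(S\cup T)-\psi(S\cap T)|\le\epsilon$ for all $S,T$, then it is within $12.65\epsilon$ of a function $c_0+\sum_{i\in S}c_i$. In particular, if $\psi(\varnothing)=0$, then $|\psi(S)-\sum_{i\in S}c_i|\le26\epsilon$ for all $S$.*

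Let $\Gamma=\{\mathsf{fix},\mathsf{free}\}\cup[q]^2$, with the distribution
$$\nu(\mathsf{fix})=\tfrac34,\qquad\nu(\mathsf{free})=\tfrac18,\qquad\nu(a,b)=\tfrac1{8q^2}.$$
A set $R\subseteq[q]^n$ *realizes* $\tau\in\Gamma^n$ if words can be prescribed at the positions labeled $\mathsf{fix}$ so that the following holds. However one entry is chosen from each pair in $\tau$, some member of $R$ has both the prescribed words and the chosen entries.

**Lemma 2.** *If $R$ has density at least $\delta$, it realizes $\tau\sim\nu^n$ with probability at least $\delta$.*

*Proof.* Condition on the set of positions labeled $\mathsf{fix}$. Prescribe words there so that the corresponding section $R'\subseteq[q]^k$ of $R$ has density at least $\delta$. The remaining $k$ labels are independent, and each is $\mathsf{free}$ or a uniform pair with equal probability.

Read $\mathsf{free}$ as the quantifier $\exists x_i\in[q]$, and read $(a,b)$ as $\forall x_i\in\{a,b\}$. Place these quantifiers, in order, before the statement $x\in R'$. If the resulting formula is true, then $\tau$ is realized. We show by induction on $k$ that it is true with probability at least the density of $R'$.

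The case $k=0$ is trivial. For $k\ge1$, condition on all labels but the first, and let $\rho$ be the fraction of values of $x_1$ for which the rest of the formula is true. By induction, $\mathbb E\rho$ is at least the density of $R'$. The whole formula is true with conditional probability $\frac12\mathbf 1[\rho>0]+\frac12\rho^2\ge\rho$. ∎

Below, $\mathrm{KL}$ denotes relative entropy with natural logarithms.

**Lemma 3.** *Let $\mathcal T\subseteq\Gamma^n$ satisfy $\nu^n(\mathcal T)\ge\delta$, and let $\mathcal Q\subseteq\Gamma^r$ and $c>0$. Suppose that any distributions $p_1,\dots,p_r$ with $\sum_j\mathrm{KL}(p_j\|\nu)\le c$ have a coupling supported on $\mathcal Q$. Then there are $\tau^1,\dots,\tau^r\in\mathcal T$ with $(\tau^1_i,\dots,\tau^r_i)\in\mathcal Q$ for all but at most $(r/c)\ln(1/\delta)$ positions $i$.*

*Proof.* Let $\mu$ be $\nu^n$ conditioned on $\mathcal T$. Generate the $r$ strings together, one position at a time. At position $i$, let $p_{j,i}$ be the conditional law under $\mu$ given the prefix $\tau^j_{<i}$. If $\sum_j\mathrm{KL}(p_{j,i}\|\nu)\le c$, sample from a coupling of these laws supported on $\mathcal Q$. Otherwise sample from them independently.

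Each $\tau^j$ has law $\mu$. By the chain rule,
$$\sum_i\mathbb E\,\mathrm{KL}(p_{j,i}\|\nu)=\mathrm{KL}(\mu\|\nu^n)\le\ln(1/\delta).$$
By Markov's inequality, the expected number of positions at which the second option is used is at most $(r/c)\ln(1/\delta)$. Some outcome meets this bound. ∎

**Lemma 4.** *Let $R$ have density at least $\delta$, and put $m=66q$. There are a set $I$ with $|I|\le128m\ln(1/\delta)$, sets $A_1,\dots,A_m\subseteq[n]\setminus I$, and sentences $y,w^1,\dots,w^m$ with the following properties.*

1. *For every $i\notin I$ and $b\in[q]$, exactly one $j$ satisfies $i\in A_j$ and $w^j_i=b$.*
2. *For every $j$, the set $[n]\setminus(I\cup A_j)$ splits into two parts $D_j,D'_j$. For each part, there is a subfamily of $R$ that is constant on that part and exhibits every pattern of $\prod_{i\in A_j}\{y_i,w^j_i\}$ on $A_j$.*

*Proof.* Let $\mathcal Q\subseteq\Gamma^{2m}$ consist of the tuples $(\sigma_j,\sigma'_j)_{j\le m}$ such that:

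- for no $j$ are $\sigma_j$ and $\sigma'_j$ both $\mathsf{free}$;
- there are $a\in[q]$ and an injection $b\mapsto j(b)$ with $\sigma_{j(b)}=\sigma'_{j(b)}=(a,b)$ for all $b\in[q]$.

We verify the hypothesis of Lemma 3 with $c=1/64$. Let $(p_j,p'_j)_{j\le m}$ have total relative entropy at most $1/64$. We use the standard inequality
$$\mathrm{KL}(p\|\nu)\ge\sum_{\gamma\in\Gamma}\big(\sqrt{p(\gamma)}-\sqrt{\nu(\gamma)}\big)^2.$$
It shows that each distribution gives $\mathsf{free}$ probability at most $(8^{-1/2}+8^{-1})^2<1/4$.

Call $(j,a,b)$ *bad* if $\min\{p_j(a,b),p'_j(a,b)\}<1/(32q^2)$. Each bad triple contributes at least $1/(32q^2)$ to the sum of the right-hand sides, so there are at most $q^2/2$ bad triples. Thus at least $q/2$ values of $a$ occur in at most $q$ bad triples each.

Choose one of these values $a$ uniformly. For $b=1,\dots,q$ in turn, choose $j(b)$ uniformly among the unused indices $j$ for which $(j,a,b)$ is not bad, and give that index the label $(a,b)$ twice. There are always at least $m-2q=64q$ choices. The probability $\kappa_j(a,b)$ that $j$ receives $(a,b)$ is zero for bad triples, and otherwise
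$$\kappa_j(a,b)\le\frac2q\cdot\frac1{64q}=\frac1{32q^2}.$$
Hence $\kappa_j\le p_j$ and $\kappa_j\le p'_j$, and $j$ is used with probability $u_j\le1/32$.

When $j$ is unused, draw its labels from $(p_j-\kappa_j)/(1-u_j)$ and $(p'_j-\kappa_j)/(1-u_j)$. Both give $\mathsf{free}$ probability less than $1/2$, so they can be coupled to avoid two $\mathsf{free}$ labels. This gives the required coupling.

By Lemmas 2 and 3, there are strings $\tau^j,\tau'^j$ realized by $R$ whose labels form a tuple in $\mathcal Q$ at every position outside a set $I$ of the stated size. At each $i\notin I$, fix a witness $a,j(\cdot)$. Set $y_i=a$, and for every $b$ put $i$ in $A_{j(b)}$ and set $w_i^{j(b)}=b$. The other entries are arbitrary. This gives property 1.

Let $D_j$ consist of the positions outside $I\cup A_j$ at which $\tau^j$ is not $\mathsf{free}$. On the remaining part $D'_j$, the string $\tau'^j$ is not $\mathsf{free}$. Property 2 follows from the realizations of $\tau^j$ and $\tau'^j$ by always choosing the first entry of every pair outside $A_j$. ∎

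**Lemma 5.** *Let $x,x'\in R_\epsilon(F)$ agree on $D$, and let $S\subseteq[n]\setminus D$. Then $\phi(z)=F(z^{S\leftarrow x'})-F(z^{S\leftarrow x})$ changes by at most $2\epsilon$ when $z$ is changed arbitrarily on $D$.*

*Proof.* Inequality (1) for the input $x$, the sentence $z^{S\leftarrow x'}$ and the sets $S,D$ says that $\phi(z)-\phi(z^{D\leftarrow x})\le\epsilon$. Exchanging $x$ and $x'$ bounds the negative of this difference. Thus $\phi(z)$ is within $\epsilon$ of a quantity that does not depend on $z_D$. ∎

*Proof of Theorem 1.* Apply Lemma 4 to $R=R_\epsilon(F)$. Choose $\alpha\in[q]^I$ so that the section $R'=\{v:(\alpha,v)\in R\}$ has density at least $\delta$. The entries of $y$ on $I$ play no role in Lemma 4, so we may take $y_I=\alpha$.

We first approximate $F(\alpha,\cdot)$. For $S\subseteq A_j$, let
$$\psi_j(S)=F(y^{S\leftarrow w^j})-F(y).$$
Every sentence $y^{S\leftarrow w^j}$ agrees on $A_j$ with a member of $R$. Applying (1) with $A\cup D=A_j$ shows that a crossover of two such sentences changes their total score by at most $\epsilon$. By Lemma 1, $\psi_j(S)$ is within $26\epsilon$ of $\sum_{i\in S}c_{j,i}$ for suitable numbers $c_{j,i}$.

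Next consider $F(z^{S\leftarrow w^j})-F(z^{S\leftarrow y})$ as a function of $z$. It does not depend on $z_S$. Property 2 supplies members of $R$ that equal $y$ and $y^{S\leftarrow w^j}$ on $A_j$ and agree on $D_j$. They also agree on $A_j\setminus S$. By Lemma 5, changing $z$ on $D_j\cup(A_j\setminus S)$ changes our function by at most $2\epsilon$. The same holds for $D'_j$. Comparing $z$ with $y$, we obtain
$$\Big|F(z^{S\leftarrow w^j})-F(z^{S\leftarrow y})-\sum_{i\in S}c_{j,i}\Big|\le30\epsilon\quad\text{whenever }z_I=\alpha.\tag{3}$$

Given $v\in[q]^{[n]\setminus I}$, the sets $S_j=\{i\in A_j:w^j_i=v_i\}$ partition $[n]\setminus I$. Transform $y$ into $(\alpha,v)$ by overwriting $S_1,\dots,S_m$ in turn, and apply (3) at each step. This gives
$$|F(\alpha,v)-g(v)|\le30m\epsilon,\qquad g(v)=F(y)+\sum_j\sum_{i\in A_j}c_{j,i}\mathbf 1[v_i=w^j_i].\tag{4}$$
The function $g$ is additive.

It remains to vary the words on $I$. For $\beta\in[q]^I$, put $H_\beta(v)=F(\beta,v)-F(\alpha,v)$. Let $u\in R'$ and $S\subseteq[n]\setminus I$. Inequality (1) for the input $(\alpha,u)$, the sentence $(\beta,v)$ and the sets $S,I$ reads
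$$H_\beta(v)\le H_\beta(v^{S\leftarrow u})+\epsilon.\tag{5}$$

Apply Lemma 4 to $R'$, obtaining an exceptional set $I'$. For any $v'$, its two properties partition the positions outside $I\cup I'$ into $m$ sets, on each of which $v'$ agrees with a member of $R'$. If $v$ and $v'$ agree on $I'$, then $m$ applications of (5) give $H_\beta(v)\le H_\beta(v')+m\epsilon$. The reverse inequality follows by symmetry. Hence $H_\beta(v)$ is within $m\epsilon$ of a function $h(\beta,v_{I'})$.

Take $J=I\cup I'$. Then $|J|\le256m\ln(1/\delta)$, and by (4) the total error is at most $31m\epsilon$. Substituting $m=66q$ proves the theorem. ∎

### D. Proof of the Upper Bound in Theorem 2

Duality reduces the problem to comparing two distributions with equal marginals. We transform one approximately into the other by a network of crossovers. The first lemma controls the error of this approximation.

**Lemma 6.** *Suppose that $\Delta(F)\le1$ and $\|F\|_\infty\le M$. Let $\eta>0$ be rational. If random sentences $X,Z$ satisfy $\Pr[X_i\ne Z_i]\le\eta$ for every $i$, then*
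$$|\mathbb EF(X)-\mathbb EF(Z)|\le8\eta M+73.$$

*Proof.* We use Pippenger's theorem [17]: for every sufficiently large $s$, there is a bipartite graph with $6s$ left vertices, $4s$ right vertices and at most $36s$ edges, in which any set of at most $3s$ left vertices can be matched into the right side.

Let $o=(1,\dots,1)$ and $f=F-F(o)$. The *support* of a sentence is the set of positions at which it differs from $o$. Two sentences with disjoint supports can be merged by a crossover whose other output is $o$. So merging changes their total $f$-value by at most 1.

Let $\Phi(\eta)$ be the maximum of $|\mathbb Ef(W)|$ over distributions with $\Pr[W_i\ne1]\le\eta$ for all $i$. Always $\Phi\le2M$. For rational $\eta\le1/2$, the maximum is attained at a rational distribution, hence at the uniform distribution on a list of $6s$ sentences with $s$ large.

Place this list on the left vertices. For each position, match the vertices whose supports contain it, and send their words at that position along the matching edges. Every edge now carries a sentence. The sentences on the edges at any vertex have disjoint supports, and at a left vertex they merge to the original sentence. Merge them also at each right vertex.

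At a vertex of degree $d$, merging changes the total $f$-value by at most $d$. So the totals on the two sides differ by at most $72s$. Each position belongs to at most a fraction $3\eta/2$ of the supports on the right. Therefore
$$\Phi(\eta)\le\tfrac23\Phi(\tfrac32\eta)+12.$$
Iterating until the argument exceeds $1/2$ gives $\Phi(\eta)\le4\eta M+36$, which also holds trivially for $\eta>1/2$.

Finally, let $D=\{i:X_i\ne Z_i\}$. The pair $(X,o^{D\leftarrow Z})$ crosses over to $(Z,o^{D\leftarrow X})$. Hence $|\mathbb EF(X)-\mathbb EF(Z)|\le1+2\Phi(\eta)$. ∎

For a tuple $P=(P_1,\dots,P_n)$ of distributions on $[q]$, let $\tilde F(P)$ be the mean of $F$ under their product.

**Lemma 7.** *If $\Delta(F)\le1$ and $P_i+P'_i=Q_i+Q'_i$ for all $i$, then*
$$|\tilde F(P)+\tilde F(P')-\tilde F(Q)-\tilde F(Q')|\le1.$$

*Proof.* At position $i$, define the nonnegative measures
$$a=\min(P_i,Q_i),\quad b=P_i-a,\quad c=Q_i-a,\quad d=P'_i-c=Q'_i-b.$$
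If $a$ has mass $\theta$, then so does $d$, while $b$ and $c$ have mass $1-\theta$. With probability $\theta$, draw two words from the normalized measures $a,d$ and leave them in place. Otherwise draw them from the normalized measures $b,c$ and swap them. Their laws are $P_i,P'_i$ before this operation and $Q_i,Q'_i$ after it. Doing this independently at all positions defines a random crossover, and taking expectations proves the claim. ∎

*Proof of the upper bound.* Let $\Delta(F)\le1$. After subtracting a best additive approximation, we may assume that $M=\|F\|_\infty=\operatorname{dist}(F)>0$. By linear programming duality, some signed measure of total mass 1 in absolute value annihilates all additive functions and integrates $F$ to $M$. Its normalized positive and negative parts $\mu^+,\mu^-$ have the same marginals $p_1,\dots,p_n$, and
$$\mathbb E_{\mu^+}F-\mathbb E_{\mu^-}F=2M.\tag{6}$$

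*The bound in terms of $n$.* If $X,Y$ are independent with law $\mu$, replacing $\mu$ by the law of $X^{A\leftarrow Y}$ changes the mean of $F$ by at most $1/2$. Do this for $t=1,\dots,\lceil\log n\rceil$, taking $A$ to be the positions $i$ for which the $t$-th binary digit of $i-1$ is 1. After round $t$, the blocks determined by the first $t$ digits are mutually independent. Thus both $\mu^+$ and $\mu^-$ end at $\prod_ip_i$, and (6) gives $M\le\frac12\lceil\log n\rceil$.

*The bound in terms of $q$.* Let $k\ge48$ be the least integer with $2^k\ge qk^4$. Then $k\le\log q+4\log\log q+O(1)$. Draw independent sentences $X^a\sim\mu^+$ and $Y^b\sim\mu^-$ for all $a,b\in\{0,1\}^k$.

We use the butterfly network with nodes $(t,c)$, where $0\le t\le k$ and $c\in\{0,1\}^k$. The path $(a,b)$ visits the nodes $(t,b_1\cdots b_ta_{t+1}\cdots a_k)$. Exactly $2^k$ paths visit each node.

Fix a position $i$. Let the path $(a,b)$ carry the word $X^a_i$ with weight
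$$\omega_{ab}=2^{-k}\,\frac{\mathbf 1[X^a_i=Y^b_i]}{p_i(X^a_i)}.$$
Given either $X^a$ or $Y^b$, this weight has conditional mean $2^{-k}$. Distinct weights are therefore uncorrelated. Moreover, $\mathbb E\omega_{ab}^2\le q4^{-k}$. So the *load* $L$ of a node, the total weight of its paths, has mean 1 and variance at most $q2^{-k}\le k^{-4}$.

Call a node overloaded if $L>1+1/k$. In that case $L\le(1+1/k)k^2(L-1)^2$, so
$$\mathbb E\big[L\,\mathbf 1[L>1+1/k]\big]\le(1+1/k)k^{-2}.$$
Delete every path that visits an overloaded node, and divide the remaining weights by $1+1/k$. All loads are now at most 1. Summing over the $(k+1)2^k$ nodes shows that the expected remaining weight is at least
$$2^k\Big(\frac1{1+1/k}-\frac{k+1}{k^2}\Big)\ge2^k(1-3/k).\tag{7}$$

Define a distribution $P_i^{t,c}$ by giving each word the weight of the remaining paths that carry it through $(t,c)$, and adding the missing mass to word 1. Carry out this construction for every position.

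If $c,c'$ differ only in digit $t$, the same paths visit $\{(t-1,c),(t-1,c')\}$ and $\{(t,c),(t,c')\}$. Hence
$$P^{t-1,c}+P^{t-1,c'}=P^{t,c}+P^{t,c'}.$$
By Lemma 7, the average of $\tilde F(P^{t,c})$ over $c$ changes by at most $1/2$ per level, and so by at most $k/2$ in total.

Choose $a$ uniformly and sample $Z$ from the product distribution $P^{0,a}$. All paths from $(0,a)$ carry $X^a_i$, so (7) gives $\Pr[Z_i\ne X^a_i]\le3/k$ for every $i$. The same argument compares level $k$ with the sentences $Y^b$. Lemma 6 and (6) now yield
$$2M\le k/2+2(24M/k+73).$$
Since $k\ge48$, it follows that
$$M\le k/4+158\le\tfrac14\log q+\log\log q+O(1).$$
Use the first bound when $N=n^2$ and the second when $N=q$. ∎

### E. Proof of the Upper Bound in Theorem 3

Let $R=\{x:\lambda(x)\ge-\epsilon\}$. For an edge $ij$ of $G_\epsilon$, call a word $s$ at $i$ and a word $t$ at $j$ *compatible* if they occur together in a member of $R$.

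**Lemma 8.** *The words $a,a'$ in (2) have no common compatible word at $j$. Likewise, $b,b'$ have none at $i$.*

*Proof.* Suppose that $v$ is compatible with both $a$ and $a'$. Apply the definition of $\lambda$ to the two corresponding inputs, choosing $S$ to produce the context of (2). For every $t$, they give the two sides of
$$|F(a,v)-F(a',v)-F(a,t)+F(a',t)|\le\epsilon.$$
Subtracting the cases $t=b$ and $t=b'$ contradicts (2). The second statement is symmetric. ∎

*Proof of the upper bound.* For $P\ge1$, call a nonnegative vector in $\mathbb R^q$ *$P$-bounded* if its entries are at most $P$ and its sum is at most $(q-1)P+1$. The all-ones vector is 1-bounded. We need two facts.

First, the entrywise product of a $P$-bounded and a $P'$-bounded vector is $PP'$-bounded. Sorting both vectors in decreasing order can only increase their inner product. Their partial sums are then at most those of $(P,\dots,P,1)$ and $(P',\dots,P',1)$. Two summations by parts bound the inner product by $(q-1)PP'+1$.

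Second, let $u$ be $P$-bounded, and let $u'(s)$ be the sum of $u(t)$ over the words $t$ compatible with $s$ along an edge. Then $u'$ is $(q-1)P$-bounded. Indeed, by Lemma 8 each $s$ is compatible with at most $q-1$ words, so $u'(s)\le(q-1)P$. The lemma also gives $u'(a)+u'(a')\le(q-1)P+1$. Hence $\sum_su'(s)\le(q-1)^2P+1$.

Take a rooted spanning tree of a component. For each subtree, form the vector that counts its assignments with compatible words on every edge, according to the word at its root. By the two facts and induction, this vector is $(q-1)^{k-1}$-bounded for a subtree with $k$ vertices. So $R$ has at most $(q-1)^{n_c}+1$ restrictions to component $c$. Multiplying over the components proves the bound. ∎

## IV. Extremal Models

We now prove the matching lower bounds. Each model can be shifted and scaled into $[0,1]$, with $\epsilon$ scaled accordingly.

### A. Tightness of Theorems 1 and 3

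*Counting.* Partition the positions into blocks of sizes $n_1,\dots,n_r$, choose $L>2\epsilon$, and put
$$F(x)=-L\sum_c\mathbf 1[x_i=1\text{ for all }i\text{ in block }c].$$
The blocks are the components of $G_\epsilon$. Suppose that on each block an input has either no 1s or only 1s. Each term of its objective is then $-L\,\mathbf 1[S\supseteq S_0]$ or $-L\,\mathbf 1[S\cap S_0=\varnothing]$ for some $S_0$, and both are submodular. There are $\prod_c((q-1)^{n_c}+1)$ such inputs, which completes Theorem 3.

*Number of exceptional positions.* Use one block of size $t\ge2$ and singletons otherwise. The submodular inputs have density at least $\delta=e^{-2t/q}$. If $J$ omits a position of the block, every mixed difference as in (2) involving that position vanishes for $g+h$, while one equals $L$ for $F$. The error is then at least $L/4$. Since $L$ is arbitrarily large, Theorem 1 needs $|J|\ge t=\frac q2\ln(1/\delta)$.

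*Size of the error.* Let $\theta(x)$ be the fraction of positions at which $x_i=1$, and put
$$F(x)=-\tfrac14q\epsilon\,\theta(x)^2.$$
The left side of (1) equals $-\frac12q\epsilon\,d_Ad_D$, where
$$d_A=\frac1n\sum_{i\in A}\big(\mathbf 1[z_i=1]-\mathbf 1[x_i=1]\big)\in[-\theta(x),1].$$
Thus every input with $\theta(x)\le2/q$ is $\epsilon$-submodular. By Chebyshev's inequality, these inputs have density at least $1-q/n$.

Suppose that $4\mid n$ and $|J|\le n/2$. Choose disjoint sets $A,D$ of size $n/4$ outside $J$, and take $z=(1,\dots,1)$ and $x=(2,\dots,2)$. The expression in (1) has absolute value $q\epsilon/32$ for $F$ and vanishes for $g+h$. The error is therefore at least $q\epsilon/128$, even though the density tends to 1 and half of the positions may be exceptional.

### B. The Lower Bound in Theorem 2

For $n=q$, the entropy of a sentence's word frequencies already gives the correct leading term. To reach $n=\sqrt q$, we subtract two truncated entropies, arranged so that few word occurrences contribute to both.

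Let $n$ be large, and put
$$q=n^2,\qquad\ell=\log n,\qquad k=\lfloor n/(5\ell^2)\rfloor,\qquad T=2n/k.$$

**Lemma 9.** *There are permutations $\pi_1,\dots,\pi_n$ of $[q]$ such that, whenever $|U|,|W|\le k$, at most $n/\ell$ pairs $(i,s)$ satisfy $s\in U$ and $\pi_i(s)\in W$.*

*Proof.* Choose the permutations independently and uniformly, and put $t=\lceil n/\ell\rceil$. It suffices to consider $|U|=|W|=k$. Any $t$ distinct pairs $(i,s)$ all satisfy $\pi_i(s)\in W$ with probability at most $(k/q)^t$. So the probability of failure is at most
$$q^{2k}\binom{nk}{t}\Big(\frac kq\Big)^t\le2^{4k\ell}\Big(\frac{ek^2}{nt}\Big)^t\le2^{4k\ell-t}<1.\qquad∎$$

*Proof of the lower bound.* Let $\psi(u)=\max\{0,u\log(u/T)\}$, with $\psi(0)=0$. The ratio $\psi(u)/u$ is nondecreasing, and $\psi$ is convex with $2\psi(u/2)\ge\psi(u)-u$. Consequently,
$$0\le\psi(u+v)-\psi(u)-\psi(v)\le u+v.\tag{8}$$
Define $F=F_1-F_2$, where
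$$F_1(x)=\frac1n\sum_s\psi\big(|\{i:x_i=s\}|\big),\qquad F_2(x)=\frac1n\sum_s\psi\big(|\{i:\pi_i(x_i)=s\}|\big).$$

Consider a crossover of $x,y$ along $A$. Suppose that the word $s$ occurs $u_s$ times in the two sentences together. Split these occurrences into four groups, by sentence and by membership in $A$, and let $\Sigma$ be the sum of $\psi$ over the four group sizes. By (8), the contribution of $s$ to $n(F_1(x)+F_1(y))$ lies in $[\Sigma,\Sigma+u_s]$ both before and after the crossover. It therefore changes by at most $u_s$, and it does not change if $u_s\le T$.

Let $U=\{s:u_s>T\}$, and define $W$ in the same way for the permuted words. Both sets have size at most $2n/T=k$. The change in $n(F(x)+F(y))$ is at most the number of occurrences with word in $U$, plus the number with permuted word in $W$. There are $2n$ occurrences, and by Lemma 9 at most $2n/\ell$ are counted twice. Hence
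$$\Delta(F)\le2+2/\ell.$$

For the constant sentence $x^s=(s,\dots,s)$, we have $F_1(x^s)=\log(k/2)$. At most $k$ permuted words occur more than $T$ times in $x^s$. Lemma 9 with $U=\{s\}$ shows that they occupy at most $n/\ell$ positions. Each such position contributes at most $\ell/n$ to $F_2(x^s)$. Thus $F(x^s)\ge\log k-2$. Symmetrically, the sentence $y^s=(\pi_i^{-1}(s))_{i\le n}$ satisfies $F(y^s)\le-(\log k-2)$.

Each of the families $(x^s)_s$ and $(y^s)_s$ uses every word exactly once at every position. Every additive function has the same average on them, so $\operatorname{dist}(F)\ge\log k-2$. It follows that
$$K(n,n^2)\ge\frac{\log k-2}{2+2/\ell}\ge\tfrac12\log n-\log\log n-O(1).$$

Finally, $K$ is nondecreasing in both arguments, because one can add unused positions and duplicate words. For general $n,q$, apply the last bound with $\lfloor\sqrt N\rfloor$ positions. Bounded values of $N$ are absorbed in $C$. This completes Theorem 2. ∎

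## V. Conclusion and Discussion

Submodularity of the attack objective cannot be common unless the model has very little interaction between positions. If it holds up to $\epsilon$ at a fixed fraction of the inputs, the model is within $O(q\epsilon)$ of being additive outside $O(q)$ positions. If it holds at every input, the worst-case distance from additivity is asymptotically $\frac14\epsilon\log\min\{q,n^2\}$.

These results concern the uniform distribution on one space of interchangeable sentences. The 300 inputs in [1] are natural texts from different search spaces, so our theorems give a structural reason for the rarity of submodularity without predicting the observed rate. The constants in Theorem 1 are also too large for short sentences, whereas Theorem 3 is exact at every length.

Three questions remain. The first is whether the term $\log\log N$ in Theorem 2 can be removed. The second is how many black-box queries are needed to find the exceptional positions in Theorem 1. The third is whether a similar structure theorem holds for correlated input distributions, such as Markov models of text.
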